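\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\tM}{\widetilde M}
\newcommand{\tB}{\widetilde B}
\newcommand{\tF}{\widetilde F}
\newcommand{\Mmax}{M_{\max}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of Matrix Completion from a Few Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keshavan, Montanari and Oh showed that an $\alpha n\times n$ matrix of rank $r$
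can be estimated from a random set $E$ of its entries, by trimming and one
singular value decomposition, with relative error
\[
{\rm RMSE}\le C(\alpha)\,(nr/|E|)^{1/2}.
\]
We give an elementary proof of this theorem in about two pages. The underlying
bound on the norm of a sparse random matrix is obtained from one scalar
exponential moment and a weighted union bound. There are no light and heavy
couples, no discrepancy property and no factorization theorem. The proof gives
$C(\alpha)=C\alpha^{1/2}$ in place of $C\alpha^{3/4}$. We also give a short proof
of the companion theorem on exact reconstruction, with a necessary correction
to its dependence on $\alpha$.
\end{abstract}

\section{Introduction}

Consider a large table of ratings in which a typical user has filled in a few
dozen cells. If the table has small rank, these cells suffice to predict most
of the others, however large the table is. This is the main theorem of
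Keshavan, Montanari and Oh \cite{KMO}. Its strength is that no logarithm of the
dimension appears, and this is also why it does not follow from the usual
matrix concentration inequalities. The algorithm takes two lines to describe,
while the proof rests on a long combinatorial analysis of sparse random graphs.
How much of that analysis is needed? We show that very little is.

\subsection{Model definition}

The unknown matrix $M\in\reals^{m\times n}$ has rank $r$ and satisfies
$|M_{ij}|\le\Mmax$. As in \cite{KMO}, we transpose if necessary so that
$\alpha=m/n\ge1$. The set $E\subseteq[m]\times[n]$ of revealed positions is
uniform among the sets of a given size $|E|\ge1$. The matrix $M^E$ agrees with
$M$ on $E$ and vanishes elsewhere. We write
\[
N=m+n,\qquad p=\frac{|E|}{mn},\qquad d=pN .
\]
The \emph{degree} of a row or column counts its positions in $E$. The average
degree is $pn$ for rows and $pm$ for columns. Both are at most $d$.

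\subsection{Algorithm}

The algorithm of \cite{KMO} has three steps.

\medskip\noindent{\bf Trimming.} Erase from $M^E$ every row of degree above
$2pn$ and every column of degree above $2pm$, replacing their entries by zeros.
Call the result $\tM^E$.

\medskip\noindent{\bf Projection.} Keep the $r$ leading terms in the singular
value decomposition of $p^{-1}\tM^E$. Call their sum $\T_r(\tM^E)$.

\medskip\noindent{\bf Cleaning.} Starting from the singular vectors of
$\T_r(\tM^E)$, run gradient descent on a regularized version of
\begin{equation}\label{eq:F}
F(X,Y)=\min_{S\in\reals^{r\times r}}\ \frac12\sum_{(i,j)\in E}(XSY^T-M)_{ij}^2 ,
\end{equation}
where $X\in\reals^{m\times r}$ and $Y\in\reals^{n\times r}$ have orthonormal
columns. Section \ref{sec:descent} gives the details.

\subsection{Main results}

The main theorem concerns the first two steps.

\begin{thm}\label{thm:main}
There is a numerical constant $C$ such that, for every $M$ and $|E|$ as above,
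with probability larger than $1-1/N^3$,
\[
\frac{1}{mn\Mmax^2}\,\|M-\T_r(\tM^E)\|_F^2\le C\,\frac{\alpha rn}{|E|}\, .
\]
\end{thm}

The left side is the square of the relative root mean square error (RMSE).
The statement contains \cite[Theorem 1.1]{KMO}, which has $\alpha^{3/2}$ in
place of $\alpha$ and $n$ in place of $N$. The complete proof consists of
Remark \ref{rem:mgf} and Sections \ref{sec:main} and \ref{sec:norm}.

The second theorem concerns cleaning. Suppose that the nonzero singular values
of $M$ lie in $[\sigma_{\min},\sigma_{\max}]$, and put
$\kappa=\sigma_{\max}/\sigma_{\min}$.

\begin{thm}\label{thm:exact}
There is a numerical constant $C'$ with the following property. Let $M$ satisfy
conditions A1 and A2 of Section \ref{sec:notation}, let
$\mu=\max\{\mu_0,\mu_1\}$, and suppose that
\begin{equation}\label{eq:samples}
|E|\ge C'\alpha nr\max\{\mu_0\log N,\ \mu^2r\kappa^6\}.
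\end{equation}
Then the estimates produced by the cleaning step converge to $M$ with
probability at least $1-3/N^3$.
\end{thm}

The proof is in Sections \ref{sec:exact}--\ref{sec:grad}. The second term of
\eqref{eq:samples} is the same as in \cite[Theorem 1.2]{KMO}. The first term
appears there as $C'\sqrt\alpha\,\kappa^2nr\mu_0\log n$. We thus recover that
theorem for bounded $\alpha$, which is the regime considered in \cite{KMO}.

If $C'$ is to be independent of $\alpha$, the factor $\sqrt\alpha$ cannot be
kept. Take $M_{ij}=s_i$ with unknown signs $s_i$, so that $r=\mu=\kappa=1$, and
fix $\alpha>C'^2$. Then $C'\sqrt\alpha\,n\log n$ is below the coupon collector
threshold $m\log m$ by a constant factor. With probability tending to one some
row is never observed, and its sign cannot be recovered.

\subsection{Related work}

The difficulty in Theorem \ref{thm:main} is the estimate
$\|\tM^E-pM\|_2=O(\Mmax\sqrt d)$. For $d$ of order at least $\log N$ it follows
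from general norm bounds such as \cite{BvH}, but the theorem is of most
interest for bounded $d$.

The proof in \cite{KMO} follows Kahn and Szemer\'edi \cite{FKS} and Feige and
Ofek \cite{FO}; see also \cite{CRV}. The terms of a bilinear form are divided
into light and heavy ones according to the \emph{product} $|x_iy_j|$. The light
terms need a net argument and, in \cite{KMO}, a further union bound over the
trimmed sets. The heavy terms need a discrepancy estimate for all rectangles,
followed by a sum over pairs of scales that is split into six cases.

Le, Levina and Vershynin \cite{LLV} found a different proof of such estimates.
They combine an $\ell_\infty\to\ell_2$ bound, Grothendieck--Pietsch
factorization, and an iterative decomposition of the graph into three parts.
Another route goes through high moments of the nonbacktracking matrix
\cite{BBK}. Recently, in work on tensors, Lucca and Pesenti \cite{LP} organized
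the heavy terms by means of a witness set, and Zhou and Zhu \cite{ZZ} bounded
them jointly, which also simplifies the matrix case. Both papers keep separate
probabilistic arguments for small and for large products.

We divide the terms according to the \emph{ratio} $|x_i/y_j|$. Terms with an
extreme ratio are bounded deterministically, in one line. All other terms, light
or heavy, are grouped by their smaller coordinate and handled by the same
exponential moment. Edges in rectangles between level sets are never counted.

Several ingredients are borrowed. Rounding to powers of two and bounding
distant scales by the degrees both appear in Bilu and Linial \cite{BL}, and the
latter is also one of the cases in \cite{FO,KMO}. Weighted union bounds across
scales are standard in chaining; see \cite{Lat} for a dyadic argument for
matrix norms. Remark \ref{rem:mgf} is classical \cite{Hoe}, and is derived in
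the same way in \cite{ZZ}. The step we believe to be new is Lemma
\ref{lem:balanced}, where the grouping and the exponent $k4^{-k}$ make the
discrepancy analysis unnecessary.

For Theorem \ref{thm:exact} we keep the plan of \cite{KMO}: clip the starting
point, compare the cost with a quadratic, and exclude other stationary points.
Remarks \ref{rem:near} and \ref{rem:clip} and the two sampling estimates in
Section \ref{sec:iso} are versions of facts in \cite{KMO,CR}, and are proved
again here. The saving comes from differentiating along a direction for which
all error terms collapse into one. This direction is suggested by the geometry
of fixed-rank matrices \cite{Van} and by scaled gradients \cite{NS}.

\subsection{Open problems and future directions}

\emph{1. Constants.} Our constant in Lemma \ref{lem:norm} is explicit but large.
We do not know whether an equally short argument can give the sharp one.

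\smallskip\noindent
\emph{2. Dependence on the rank.} Condition \eqref{eq:samples} is quadratic in
$r$, as in \cite{KMO}. Nearly linear dependence is known for nuclear norm
minimization \cite{Chen}. It would be good to have a proof of similar length
that achieves this for the cleaning step.

\section{Incoherence, notation and an exponential moment}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm
and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of $X$ is $X^{(i)}$.
Logarithms are natural, and $C$ is a numerical constant that may change from
line to line.

Let $M=U\Sigma V^T$ be a singular value decomposition with $U^TU=V^TV=I_r$.
In this normalization the incoherence conditions of \cite{KMO}, which originate
in \cite{CR}, read as follows. They are used only for Theorem \ref{thm:exact}.
\begin{itemize}
\item[\bf A1.] $\|U^{(i)}\|^2\le\mu_0r/m$ and $\|V^{(j)}\|^2\le\mu_0r/n$ for all
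$i,j$. (This forces $\mu_0\ge1$.)
\item[\bf A2.] $|M_{ij}|\le\mu_1\|M\|_2\sqrt{r/(mn)}$ for all $i,j$.
\end{itemize}

Let $\xi_{ij}$ be the indicator of $(i,j)\in E$. The proof of Theorem
\ref{thm:main} uses the randomness of $E$ only through the next inequality.

\begin{remark}\label{rem:mgf}
For all real numbers $a_{ij}$,
\begin{equation}\label{eq:mgf}
\E\exp\Big\{\sum_{i,j}(\xi_{ij}-p)a_{ij}\Big\}\le
\exp\Big\{p\sum_{i,j}(e^{a_{ij}}-1-a_{ij})\Big\}.
\end{equation}
In particular, for every fixed $R\subseteq[m]\times[n]$,
\begin{equation}\label{eq:chernoff}
\prob\{|E\cap R|\ge2p|R|\}\le(e/4)^{p|R|}.
\end{equation}
\end{remark}

\begin{proof}
Maclaurin's inequality says that, in a finite list of positive numbers, the
average product of $s$ terms with distinct indices is at most the $s$-th power
of the mean. Together with $t\le e^{t-1}$, it gives
\[
\E\prod_{(i,j)\in E}e^{a_{ij}}\le\Big(\frac1{mn}\sum_{i,j}e^{a_{ij}}\Big)^{|E|}
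\le\exp\Big\{p\sum_{i,j}(e^{a_{ij}}-1)\Big\},
\]
which is \eqref{eq:mgf}. For \eqref{eq:chernoff}, take $a_{ij}=\log2$ on $R$ and
$a_{ij}=0$ elsewhere, and use Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and the key estimate}\label{sec:main}

The theorem is deduced from the following lemma, proved in Section
\ref{sec:norm}.

\begin{lemma}\label{lem:norm}
Let $M$ be any $m\times n$ matrix with $|M_{ij}|\le\Mmax$. With probability
larger than $1-1/N^3$,
\[
\|\tM^E-pM\|_2\le452\,\Mmax\sqrt d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Among matrices of rank at most $r$, $\T_r(\tM^E)$ is closest to $p^{-1}\tM^E$ in
operator norm. Since $M$ is one of these matrices,
$\|M-\T_r(\tM^E)\|_2\le2\|M-p^{-1}\tM^E\|_2$. The difference $M-\T_r(\tM^E)$ has
rank at most $2r$, so
\[
\|M-\T_r(\tM^E)\|_F^2\le\frac{8r}{p^2}\,\|\tM^E-pM\|_2^2\le C\Mmax^2\,\frac{rN}{p}\, .
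\]
Divide by $mn\Mmax^2$, and use $pmn=|E|$ and $N\le2\alpha n$.
\end{proof}

\section{Proof of Lemma \ref{lem:norm}}\label{sec:norm}

By scaling we may take $\Mmax=1$. Let $B=M^E-pM$, so that
$B_{ij}=(\xi_{ij}-p)M_{ij}$. We bound $x^TBy$ for test vectors that vanish on
the trimmed rows and columns. The steps are:

\smallskip\noindent
(1) round the coordinates of $x$ and $y$ to powers of two;\\
(2) use the degrees for the terms in which $|x_i|$ and $|y_j|$ are far apart;\\
(3) use \eqref{eq:mgf} for all other terms.

\smallskip\noindent
At the end we account for the entries lost in trimming.

\subsection{Discretization}

Regard a pair $x\in\reals^m$, $y\in\reals^n$ as one vector $z=(x,y)\in\reals^N$,
with coordinates $z_v$. For $k\ge1$ let
\[
\cD_k=\big\{z\in\{0,\pm2^k,\pm2^{k+1},\dots\}^N:\ \|z\|^2\le8N\big\}.
\]

\begin{remark}\label{rem:round}
Every $A\in\reals^{m\times n}$ satisfies
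$\|A\|_2\le\frac2N\max_{(x,y)\in\cD_1}x^TAy$.
\end{remark}

\begin{proof}
Choose $z=(x,y)$ with $\|x\|^2=\|y\|^2=N/2$ and $x^TAy=\frac N2\|A\|_2$. Let
$t_v$ be the least of $2,4,8,\dots$ with $t_v\ge|z_v|$. Then
$\sum_vt_v^2\le\sum_v(4+4z_v^2)=8N$. So the box $\prod_v[-t_v,t_v]$ contains $z$
and has its corners in $\cD_1$. The bilinear form is affine in each coordinate,
hence its maximum over the box is attained at a corner.
\end{proof}

Given $z=(x,y)\in\cD_1$, call a couple $(i,j)$ with $x_iy_j\ne0$
\emph{balanced} if
\[
\max\{|x_i|,|y_j|\}\le\sqrt d\,\min\{|x_i|,|y_j|\},
\]
and \emph{unbalanced} otherwise.

\subsection{Bounding the contribution of unbalanced couples}

An unbalanced couple has $|x_iy_j|\le(x_i^2+y_j^2)/\sqrt d$. Along a row or
column that is not trimmed, the numbers $|B_{ij}|\le\xi_{ij}+p$ add up to at most
$3d$. Hence, if $z\in\cD_1$ vanishes on the trimmed rows and columns,
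\begin{equation}\label{eq:unbalanced}
\sum_{\rm unbalanced}x_iB_{ij}y_j\le\frac1{\sqrt d}\sum_{i,j}|B_{ij}|(x_i^2+y_j^2)
\le3\sqrt d\,\|z\|^2\le24N\sqrt d .
\end{equation}

\subsection{Bounding the contribution of balanced couples}

Trimming plays no role in this step.

\begin{lemma}\label{lem:balanced}
With probability at least $1-(2N)^{-3}$, every $z\in\cD_1$ satisfies
\[
\sum_{\rm balanced}x_iB_{ij}y_j\le200N\sqrt d .
\]
\end{lemma}

\begin{proof}
Say that a balanced couple has \emph{level} $k$ if $\min\{|x_i|,|y_j|\}=2^k$.
Then $1\le k\le K$, where $K$ is the largest integer with $4^K\le8N$. Put
\[
Q_k(z)=\frac1{\sqrt d}\sum_{{\rm level}\ k}x_iB_{ij}y_j,\qquad
\lambda_k=\frac{k}{4^k}.
\]
We must show that $\sum_kQ_k(z)\le200N$.

\smallskip\emph{One vector.}
Fix $z$ and $k$. Let $a_{ij}=\lambda_kx_iM_{ij}y_j/\sqrt d$ on the couples of
level $k$, and $a_{ij}=0$ elsewhere. These couples have
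$|x_iy_j|\le\sqrt d\,4^k$, and $p/d=1/N$. Therefore
\[
|a_{ij}|\le k,\qquad
p\sum_{i,j}a_{ij}^2\le\frac{\lambda_k^2}{N}\|x\|^2\|y\|^2\le16N\lambda_k^2 .
\]
Since $e^a-1-a\le\frac12a^2e^{|a|}$, inequality \eqref{eq:mgf} gives
\begin{equation}\label{eq:one}
\E\,e^{\lambda_kQ_k(z)}\le\exp\{8N\lambda_k^2e^k\}.
\end{equation}

\smallskip\emph{All vectors.}
Give $z$ the weight $w(z)=\prod_{v:\,z_v\ne0}|z_v|^{-3}$. Summing one coordinate
at a time,
\begin{equation}\label{eq:weight}
\sum_{z\in\cD_k}w(z)\le\Big(1+2\sum_{\ell\ge k}8^{-\ell}\Big)^N\le\exp\{3N8^{-k}\}.
\end{equation}
By \eqref{eq:one}, \eqref{eq:weight} and Markov's inequality, the bounds
\begin{equation}\label{eq:markov}
\sum_{z\in\cD_k}w(z)\,e^{\lambda_kQ_k(z)}\le\exp\{8N\lambda_k^2e^k+3N8^{-k}+6K\},
\qquad k=1,\dots,K,
\end{equation}
all hold outside an event of probability at most
$Ke^{-6K}\le4^{-3K}\le(2N)^{-3}$. Assume that they hold, and let $z\in\cD_1$.
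Replacing by zero the coordinates with $|z_v|<2^k$ produces a vector of $\cD_k$
and does not change $Q_k$. Keep only the term of that vector in
\eqref{eq:markov}, take logarithms and divide by $\lambda_k$. This gives
\begin{equation}\label{eq:level}
Q_k(z)\le8Nk\Big(\frac e4\Big)^k+\frac{3N}{2^k}
+\frac{4^k}{k}\Big(6K+3\sum_{v:\,|z_v|\ge2^k}\log|z_v|\Big).
\end{equation}

\smallskip\emph{Sum over the levels.}
Each term of the sequence $4^k/k$ is at least twice the previous one, so
$\sum_{k\le\ell}4^k/k\le2\cdot4^\ell/\ell$. When \eqref{eq:level} is summed over
$k\le K$, a coordinate with $|z_v|=2^\ell$ therefore contributes at most
$3\ell\cdot2\cdot4^\ell/\ell=6z_v^2$, and the term $6K$ contributes at most
$12\cdot4^K\le96N$. Finally, $8\sum_{k\ge1}k(e/4)^k=32e/(4-e)^2<53$. Thus
\[
\sum_kQ_k(z)\le53N+3N+96N+6\|z\|^2\le200N.\qedhere
\]
\end{proof}

The factor $k$ in $\lambda_k$ is what removes the logarithm. A coordinate of
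size $2^\ell$ costs about $\ell$ in the union bound, and dividing by
$\lambda_\ell$ turns this cost into $4^\ell=z_v^2$. The price is the factor $e^k$
in \eqref{eq:one}, which is harmless because $e<4$.

\subsection{Bounding the contribution of trimmed entries}

Let $R_1,R_2\subseteq[m]\times[n]$ be the union of the trimmed rows and the
union of the trimmed columns. Each satisfies $|E\cap R|\ge2p|R|$. There are at
most $2^m+2^n\le2^N$ sets $R$ that are unions of rows or unions of columns.
Apply \eqref{eq:chernoff} to those with $p|R|>6N$. It follows that
\begin{equation}\label{eq:trim}
p|R_1|\le6N\quad\text{and}\quad p|R_2|\le6N
\end{equation}
outside an event of probability at most $2^N(e/4)^{6N}\le5^{-N}\le1/(2N^3)$.

Suppose that \eqref{eq:trim} and the conclusion of Lemma \ref{lem:balanced} both
hold. This has probability larger than $1-1/N^3$. Let $\tB$ be $B$ with its
entries in $R_1\cup R_2$ replaced by zeros. In applying Remark \ref{rem:round}
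to $\tB$ we may take $z$ to vanish on the trimmed rows and columns, and then
$x^T\tB y=x^TBy$. By \eqref{eq:unbalanced} and Lemma \ref{lem:balanced},
$\|\tB\|_2\le448\sqrt d$. The matrices $\tM^E-pM$ and $\tB$ differ only on
$R_1\cup R_2$, and by at most $p$ in each entry. Bounding the operator norm of
the difference by its Frobenius norm,
\[
\|\tM^E-pM\|_2\le448\sqrt d+p\sqrt{|R_1|+|R_2|}\le448\sqrt d+\sqrt{12d}\le452\sqrt d .
\]
This proves Lemma \ref{lem:norm}, and with it Theorem \ref{thm:main}.\qed

\section{Descent on Grassmann manifolds and proof of Theorem \ref{thm:exact}}
\label{sec:exact}

From now on we scale $M$ so that $\sigma_{\min}=1$ and $\sigma_{\max}=\kappa$.
We assume \eqref{eq:samples} with $C'$ large, that is,
\begin{equation}\label{eq:pn}
pn\ge C'\mu_0r\log N,\qquad pn\ge C'\mu^2r^2\kappa^6 .
\end{equation}
Put $\langle A,A'\rangle_E=p^{-1}\sum_{(i,j)\in E}A_{ij}A'_{ij}$ and
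$\|A\|_E^2=\langle A,A\rangle_E$.

\subsection{Geometry}

A point $\bx=(X,Y)$ is a pair of matrices with $r$ orthonormal columns,
identified with the pair of their column spaces. The target is $\bu=(U,V)$.
Write $P_X=XX^T$ and $P_X^\perp=I-P_X$. If $\theta\in[0,\pi/2]^{2r}$ lists the
principal angles between two points, their geodesic distance $\dist$ is
$\|\theta\|$; see \cite{EAS}. For the angles between $\bx$ and $\bu$ we put
$\delta(\bx)=\|\sin\theta\|$. Then
$\delta(\bx)\le\dist(\bx,\bu)\le\frac\pi2\delta(\bx)$ and
\[
\delta(\bx)^2=\|P_U^\perp X\|_F^2+\|P_V^\perp Y\|_F^2
=\|P_X^\perp U\|_F^2+\|P_Y^\perp V\|_F^2 .
\]
Given $\bx$ and $S\in\reals^{r\times r}$, we always write $\Delta=XSY^T-M$.

\begin{remark}\label{rem:near}
Every $S$ satisfies $\delta(\bx)\le\sqrt2\,\|\Delta\|_F$. The choice $S=X^TMY$
satisfies $\|\Delta\|_F\le\kappa\delta(\bx)$.
\end{remark}

\begin{proof}
We have $\|\Delta\|_F\ge\|P_X^\perp\Delta\|_F=\|P_X^\perp U\Sigma\|_F\ge
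\|P_X^\perp U\|_F$, and likewise $\|\Delta\|_F\ge\|P_Y^\perp V\|_F$. For
$S=X^TMY$, use the orthogonal decomposition
$-\Delta=P_X^\perp M+P_XMP_Y^\perp$.
\end{proof}

Let $\cK(\nu)$ be the set of pairs of matrices $(X,Y)$, not necessarily
orthonormal, with $\|X^{(i)}\|^2\le\nu r/m$ and $\|Y^{(j)}\|^2\le\nu r/n$ for all
$i,j$. To \emph{clip} a point, shorten every row that violates the bound in
$\cK(\mu_0)$ to the permitted length, and then orthonormalize the columns.

\begin{remark}\label{rem:clip}
If $\delta(\bx)\le1/6$, clipping $\bx$ gives a point $\bx_0\in\cK(3\mu_0)$ with
$\delta(\bx_0)\le2\delta(\bx)$.
\end{remark}

\begin{proof}
Align the principal vectors and use $2\sin(t/2)\le\sqrt2\sin t$ on $[0,\pi/2]$.
This gives an orthogonal $O$ with
$\|X-UO\|_F\le\sqrt2\,\|P_U^\perp X\|_F\le1/4$. The shortened matrix $X'$ is the
projection of $X$ onto a convex set that contains $UO$, so
$\|X'-UO\|_F\le\|X-UO\|_F$. Its singular values are thus at least $3/4$. Hence
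$X_0=X'(X'^TX')^{-1/2}$ satisfies $\|X_0^{(i)}\|^2\le\frac{16}9\mu_0r/m$ and
$\|P_U^\perp X_0\|_F\le\frac43\|X'-UO\|_F\le2\|P_U^\perp X\|_F$. The same
argument applies to $Y$.
\end{proof}

\subsection{Algorithm}\label{sec:descent}

The regularized cost of \cite{KMO} is $\tF=F+\rho G$, where
\[
G(X,Y)=\sum_{i=1}^mG_1\Big(\frac{m\|X^{(i)}\|^2}{3\mu_0r}\Big)
+\sum_{j=1}^nG_1\Big(\frac{n\|Y^{(j)}\|^2}{3\mu_0r}\Big),
\qquad G_1(t)=e^{\max\{t-1,0\}^2}-1 .
\]
As in the proof given there, we take $\rho=p\kappa^2$ and a search radius
$\gamma$ equal to a small multiple of $1/\kappa$. Specifically, let
\[
\eta=\frac1{100\kappa},\qquad\gamma=\frac\eta4 .
\]
The starting point $\bx_0$ is obtained by clipping the $r$ leading left and right
singular vectors of $\tM^E$. Let $\cB=\{\bx:\dist(\bx,\bx_0)\le\gamma\}$. From
$\bx_k$, follow the geodesic with velocity $-\grad\tF(\bx_k)$ until it leaves
$\cB$, and let $\bx_{k+1}$ minimize $\tF$ on this arc. If the gradient vanishes,
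set $\bx_{k+1}=\bx_k$. The $k$-th estimate of $M$ is $X_kS_kY_k^T$, with $S_k$
optimal in \eqref{eq:F}. (The normalization of \cite{KMO} multiplies the two
components of the gradient by positive constants. This has no effect on the
proof.)

\subsection{Proof of Theorem \ref{thm:exact}}

Let $\Omega$ be the set of points $\bx\in\cK(4\mu_0)$ with $\delta(\bx)\le\eta$.
We use two lemmas. The first says that on $\Omega$ the observed error is
comparable to the true error.

\begin{lemma}\label{lem:iso}
There is an event of probability at least $1-2/N^3$ on which, for all
$\bx\in\Omega$ and all $S$,
\[
\tfrac13\|\Delta\|_F\le\|\Delta\|_E\le3\|\Delta\|_F .
\]
\end{lemma}

On this event, the linear map $S\mapsto((XSY^T)_{ij})_{(i,j)\in E}$ is injective
for $\bx\in\Omega$. Otherwise $\|\Delta\|_E$ would be constant along a line on
which $\|\Delta\|_F$ is unbounded. So the optimal $S$ is unique and smooth, and
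$\tF$ is continuously differentiable, in a neighborhood of $\Omega$. Since
$F=\frac p2\min_S\|\Delta\|_E^2$, Lemma \ref{lem:iso} and Remark \ref{rem:near}
also give, for $\bx\in\Omega$ and the optimal $S$,
\begin{equation}\label{eq:quadratic}
\frac p{36}\,\delta(\bx)^2\le F(\bx)\le5p\kappa^2\delta(\bx)^2,
\qquad\|\Delta\|_F\le9\kappa\delta(\bx).
\end{equation}

\begin{lemma}\label{lem:grad}
On the same event, $\grad\tF(\bx)\ne0$ for every $\bx\in\Omega$ other than $\bu$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Work on the events of Theorem \ref{thm:main} and Lemma \ref{lem:iso}. By A2 and
\eqref{eq:pn},
\[
\|M-\T_r(\tM^E)\|_F^2\le\frac{C\mu_1^2\kappa^2r^2}{pn}\le\frac{C}{C'\kappa^4}\, .
\]
For $C'$ large, Remarks \ref{rem:near} and \ref{rem:clip} give
$\bx_0\in\cK(3\mu_0)$ and $\delta_0:=\delta(\bx_0)\le\eta/(100\kappa)$. In
particular $\tF(\bx_0)=F(\bx_0)\le5p\kappa^2\delta_0^2$.

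Let $\cL=\{\bx\in\cB:\tF(\bx)\le\tF(\bx_0)\}$. On $\cB$ we have
$\delta\le\gamma+2\delta_0\le\eta$. Outside $\cK(4\mu_0)$ we have
$\tF\ge p\kappa^2(e^{1/9}-1)>\tF(\bx_0)$. Hence $\cL$ is a compact subset of
$\Omega$. By \eqref{eq:quadratic}, every $\bx\in\cL$ has
$\delta(\bx)\le14\kappa\delta_0$, so
$\dist(\bx,\bx_0)\le\frac\pi2\cdot15\kappa\delta_0<\gamma$. Thus $\cL$ lies in the
interior of $\cB$. Each line search attains its minimum, the iterates stay in
$\cL$, and $\tF(\bx_k)$ is nonincreasing.

Let $\bx_*\in\cL$ be a limit point of the iterates. Then
$\tF(\bx_k)\ge\tF(\bx_*)$ for all $k$. Suppose that $\bx_*\ne\bu$. By Lemma
\ref{lem:grad}, a sufficiently short gradient step from $\bx_*$ stays in the
interior of $\cB$ and ends at a value below $\tF(\bx_*)$. By continuity, the same
holds for the step with the same step size from any $\bx_k$ close enough to
$\bx_*$. This gives $\tF(\bx_{k+1})<\tF(\bx_*)$, a contradiction. So
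$\bx_k\to\bu$, and $X_kS_kY_k^T\to M$ by \eqref{eq:quadratic}.
\end{proof}

\section{Proof of Lemma \ref{lem:iso}}\label{sec:iso}

\subsection{Two sampling estimates}

The first estimate concerns the space $\cT=\{A:P_U^\perp AP_V^\perp=0\}$. We use
the matrix Chernoff bound for sampling without replacement
\cite[Theorem 2.2]{Tro}, in the following special case. \emph{If positive
semidefinite $q\times q$ matrices $H_{ij}$, $(i,j)\in[m]\times[n]$, have norm at
most $b$ and sum to the identity, then the spectrum of
$p^{-1}\sum_{(i,j)\in E}H_{ij}$ lies in $[1/2,3/2]$ with probability at least
$1-2qe^{-p/(10b)}$.}

Let $t_{ij}$ be the orthogonal projection of $e_ie_j^T$ onto $\cT$, and let
$H_{ij}=t_{ij}\otimes t_{ij}$, acting on $\cT$. These operators sum to the
identity, $q\le N^2$, and
$\|t_{ij}\|_F^2\le\|U^{(i)}\|^2+\|V^{(j)}\|^2\le2\mu_0r/n$. By \eqref{eq:pn},
with probability at least $1-1/(2N^3)$,
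\begin{equation}\label{eq:tangent}
\tfrac12\|A\|_F\le\|A\|_E\le2\|A\|_F\qquad\text{for all }A\in\cT .
\end{equation}

For the second estimate, note that by \eqref{eq:chernoff} and \eqref{eq:pn} the
probability that anything is trimmed is at most $N(e/4)^{pn}\le1/(2N^3)$. Apply
Lemma \ref{lem:norm} to the all-ones matrix. With probability at least
$1-3/(2N^3)$, all $a\in\reals^m$ and $b\in\reals^n$ satisfy
\begin{equation}\label{eq:mixing}
\frac1p\sum_{(i,j)\in E}a_ib_j\le\sum_ia_i\sum_jb_j+C\sqrt{N/p}\,\|a\|\,\|b\| .
\end{equation}
The event in Lemma \ref{lem:iso} is that \eqref{eq:tangent} and
\eqref{eq:mixing} both hold.

\subsection{The proof}

Let $\bx\in\Omega$ and $\delta=\delta(\bx)$. Let $(W,Z)$ be either
$(P_U^\perp X,P_V^\perp Y)$ or $(P_X^\perp U,P_Y^\perp V)$. In both cases
$\|W\|_F^2+\|Z\|_F^2=\delta^2$. Also $(W,Z)\in\cK(9\mu_0)$, because
$\|W^{(i)}\|\le\|X^{(i)}\|+\|U^{(i)}\|$ and similarly for $Z$. Take
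$a_i=\|W^{(i)}\|^2$ and $b_j=\|Z^{(j)}\|^2$ in \eqref{eq:mixing}. Since
$\|a\|\,\|b\|\le9\mu_0r\delta^2/\sqrt{mn}$, every $A\in\reals^{r\times r}$
satisfies
\begin{equation}\label{eq:second}
\|WAZ^T\|_E^2\le\|A\|_2^2\Big(\frac{\delta^4}4+\frac{C\mu_0r}{\sqrt{pn}}\,\delta^2\Big)
\le\eta^2\delta^2\|A\|_2^2 .
\end{equation}
The last step uses $\delta\le\eta$ and \eqref{eq:pn}. The bound
$\|WAZ^T\|_F\le\eta\delta\|A\|_2$ is immediate.

Now put $\Gamma=P_U^\perp\Delta P_V^\perp=(P_U^\perp X)S(P_V^\perp Y)^T$, so that
$\Delta-\Gamma$ is the projection of $\Delta$ onto $\cT$. We have
$\|S\|_2\le\kappa+\|\Delta\|_F$. By \eqref{eq:second} and Remark \ref{rem:near},
both $\|\Gamma\|_E$ and $\|\Gamma\|_F$ are at most
\[
\eta\delta\,(\kappa+\|\Delta\|_F)\le\eta(\sqrt2\,\kappa+\eta)\|\Delta\|_F
\le\tfrac1{50}\|\Delta\|_F .
\]
Apply \eqref{eq:tangent} to $\Delta-\Gamma$. The triangle inequality gives
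$0.47\|\Delta\|_F\le\|\Delta\|_E\le2.02\|\Delta\|_F$.\qed

\section{Proof of Lemma \ref{lem:grad}}\label{sec:grad}

Let $\bx\in\Omega$ with $\bx\ne\bu$, and let $S$ be optimal. By Remark
\ref{rem:near} and \eqref{eq:quadratic}, $0<\|\Delta\|_F\le0.09$. The singular
values of $S$ are the $r$ largest ones of $M+\Delta$, so they are at least
$0.91$. Consider the direction
\[
W=P_X^\perp\Delta YS^{-1},\qquad Z=P_Y^\perp\Delta^TX(S^T)^{-1}.
\]
It is tangent at $\bx$, since $X^TW=0$ and $Y^TZ=0$. We show that along $(W,Z)$
the derivative of $F$ is positive and the derivative of $G$ is nonnegative.

\subsection{Lower bound on the derivative of $F$}

Because $S$ is optimal, it may be held fixed when differentiating, and
$\langle\Delta,P_X\Delta P_Y\rangle_E=0$. The derivative of $F/p$ is therefore
\[
\langle\Delta,WSY^T+XSZ^T\rangle_E
=\langle\Delta,P_X^\perp\Delta P_Y+P_X\Delta P_Y^\perp\rangle_E
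=\|\Delta\|_E^2-\langle\Delta,P_X^\perp\Delta P_Y^\perp\rangle_E .
\]
Here $P_X^\perp\Delta P_Y^\perp=-(P_X^\perp U)\Sigma(P_Y^\perp V)^T$. By
\eqref{eq:second}, Remark \ref{rem:near} and Lemma \ref{lem:iso},
\[
\|P_X^\perp\Delta P_Y^\perp\|_E\le\eta\kappa\delta(\bx)\le\tfrac1{50}\|\Delta\|_F<\|\Delta\|_E .
\]
The derivative is positive by the Cauchy--Schwarz inequality.

\subsection{Lower bound on the derivative of $G$}

Row $i$ of $X$ contributes a nonnegative multiple of
$\langle X^{(i)},W^{(i)}\rangle$. By A1, the multiple is zero unless
$\|X^{(i)}\|\ge\sqrt3\,\|U^{(i)}\|$. Put $H=\Delta YS^{-1}$, so that
$\|H\|_2\le0.1$. The columns of $X-H=MYS^{-1}$ lie in the column space of $U$.
Hence
\[
W=-P_X^\perp(X-H)=X(I-X^TH)-UU^T(X-H),
\]
and
\[
\langle X^{(i)},W^{(i)}\rangle\ge0.9\,\|X^{(i)}\|^2-1.1\,\|X^{(i)}\|\,\|U^{(i)}\| .
\]
This is nonnegative when $\|X^{(i)}\|\ge\sqrt3\,\|U^{(i)}\|$. The rows of $Y$ are
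treated by transposing.\qed

\begin{thebibliography}{KMO10}

\bibitem[BBK20]{BBK} F.~Benaych-Georges, C.~Bordenave and A.~Knowles,
\emph{Spectral radii of sparse random matrices}, Ann. Inst. H. Poincar\'e Probab.
Statist. 56 (2020).

\bibitem[BL06]{BL} Y.~Bilu and N.~Linial, \emph{Lifts, discrepancy and nearly
optimal spectral gap}, Combinatorica 26 (2006).

\bibitem[BvH16]{BvH} A.~S. Bandeira and R.~van Handel, \emph{Sharp nonasymptotic
bounds on the norm of random matrices with independent entries}, Ann. Probab. 44
(2016).

\bibitem[Che15]{Chen} Y.~Chen, \emph{Incoherence-optimal matrix completion}, IEEE
Trans. Inform. Theory 61 (2015).

\bibitem[CR09]{CR} E.~J. Cand\`es and B.~Recht, \emph{Exact matrix completion via
convex optimization}, Found. Comput. Math. 9 (2009).

\bibitem[CRV15]{CRV} P.~Chin, A.~Rao and V.~Vu, \emph{Stochastic block model and
community detection in sparse graphs: a spectral algorithm with optimal rate of
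recovery}, COLT 2015.

\bibitem[EAS98]{EAS} A.~Edelman, T.~A. Arias and S.~T. Smith, \emph{The geometry
of algorithms with orthogonality constraints}, SIAM J. Matrix Anal. Appl. 20
(1998).

\bibitem[FKS89]{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi, \emph{On the second
eigenvalue in random regular graphs}, STOC 1989.

\bibitem[FO05]{FO} U.~Feige and E.~Ofek, \emph{Spectral techniques applied to
sparse random graphs}, Random Structures Algorithms 27 (2005).

\bibitem[Hoe63]{Hoe} W.~Hoeffding, \emph{Probability inequalities for sums of
bounded random variables}, J. Amer. Statist. Assoc. 58 (1963).

\bibitem[KMO10]{KMO} R.~H. Keshavan, A.~Montanari and S.~Oh, \emph{Matrix
completion from a few entries}, IEEE Trans. Inform. Theory 56 (2010).
Statements are quoted from arXiv:0901.3150.

\bibitem[Lat05]{Lat} R.~Lata{\l}a, \emph{Some estimates of norms of random
matrices}, Proc. Amer. Math. Soc. 133 (2005).

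\bibitem[LLV17]{LLV} C.~M. Le, E.~Levina and R.~Vershynin, \emph{Concentration and
regularization of random graphs}, Random Structures Algorithms 51 (2017).

\bibitem[LP26]{LP} K.~Lucca and L.~Pesenti, \emph{Norm bounds for sparse random
tensors and spectral gap of random hypergraphs}, arXiv:2607.07308 (2026).

\bibitem[NS12]{NS} T.~Ngo and Y.~Saad, \emph{Scaled gradients on Grassmann
manifolds for matrix completion}, NIPS 2012.

\bibitem[Tro11]{Tro} J.~A. Tropp, \emph{Improved analysis of the subsampled
randomized Hadamard transform}, Adv. Adapt. Data Anal. 3 (2011).

\bibitem[Van13]{Van} B.~Vandereycken, \emph{Low-rank matrix completion by
Riemannian optimization}, SIAM J. Optim. 23 (2013).

\bibitem[ZZ26]{ZZ} Z.~Zhou and Y.~Zhu, \emph{Sharp spectral norm concentration and
regularization of sparse random tensors}, arXiv:2609.20520 (2026).

\end{thebibliography}

\end{document}
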